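# TWO-POINT LEAST FAVORABLE PRIORS IN LIPSCHITZ FAMILIES: WHICH CONVEX LOSSES, AND HOW SHORT AN INTERVAL?

Claude

*Autonomous unpublished manuscript*

If a parameter is confined to a short interval, a prior on the two endpoints is often least favorable. We study this property for every convex loss of the estimation error that vanishes only at zero. The sample space is arbitrary, and the distributions are Lipschitz in the parameter for a distance of order $q\in[1,\infty]$. The cases $q=1,2,\infty$ correspond to total variation, Hellinger distance and bounded scores. We give an explicit sufficient condition on the length of the interval. For $q=\infty$, and for finite $q$ under a doubling condition on the loss, we characterize the losses for which the property holds in every such family on all sufficiently short intervals. For $q=1$ and $L_p$-loss with $p\ge2$, or Linex loss, we find the exact largest length that works for all families with a given Lipschitz constant. These results extend a theorem of Bader and Bischoff and, for some nonregular densities, correct it.

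## 1. Introduction

A minimax estimator of a bounded parameter is a natural benchmark, but it can rarely be written down. The main exception occurs when the parameter interval is short. The least favorable prior then often sits on the endpoints, and only its weights remain to be found. Bader and Bischoff (2003) stated a general theorem of this kind, for a class of differentiable strictly convex losses and for Lebesgue densities with two bounded derivatives in the parameter. It leaves three questions open:

- Which losses have this property?
- How regular must the model be?
- How short must the interval be?

We consider all convex losses of the estimation error that vanish only at zero, and we replace differentiability of the densities by a Lipschitz condition of order $q\in[1,\infty]$. Two features of the loss turn out to matter. One is an index of its curvature at the scale of the interval. The other is the ratio of the minimax risk without data to the largest possible loss, raised to the power $1/q$.

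The product of these two numbers gives an explicit sufficient condition on the length. We also prove a converse. It yields a necessary and sufficient condition on the loss when $q=\infty$, and when $q$ is finite and the loss satisfies a doubling condition. Strict convexity is neither necessary nor sufficient. For $q=1$ and $L_p$-loss with $p\ge 2$, or Linex loss, the uniform location family is the worst case, and this gives the exact bound.

Section 2 reviews the literature, and Section 3 contains the results and examples. Section 4 treats the Bayes estimator for the endpoint prior, and Section 5 bounds its risk function. The converse results are proved in Section 6 and the exact bounds in Section 7.

## 2. Historical remarks on two-point priors

Let the parameter interval be $[0,m]$. A prior is least favorable if it maximizes the minimal Bayes risk. The usual tool is the following criterion (Lehmann and Casella, 1998, p. 310).

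**Theorem 2.1.** *Let $\delta$ be Bayes for the prior $\pi$. If the risk function of $\delta$ nowhere exceeds its Bayes risk, then $\delta$ is minimax and $\pi$ is least favorable.*

We are interested in the following property.

**Statement 2.2.** *Some prior concentrated on $\{0,m\}$ is least favorable, and one of its Bayes estimators is minimax.*

For a normal mean with unit variance and squared error, Casella and Strawderman (1981) showed that this holds up to $m\approx2.1$. Zinzius (1981) obtained a smaller range by proving that the risk function is convex, and DasGupta (1985) extended this convexity technique to general smooth models. Many special models have been treated since. Examples are uniform distributions in Chen and Eichenauer (1988), the normal mean under $L_p$-loss in Bischoff and Fieger (1992), and discrete distributions in Marchand and Parsian (2006). Marchand and Strawderman (2004) give a review. For absolute error the statement can fail on arbitrarily short intervals, see Eichenauer-Herrmann and Ickstadt (1992) and Bischoff and Fieger (1993).

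Three papers on general convex losses are closest to ours. Eichenauer-Herrmann and Fieger (1992) consider a class of truncated densities. Boratyńska (2005) gives sufficient conditions for smooth losses and smooth densities. Bader and Bischoff (2003, Theorem 3.1) assert Statement 2.2 for all small $m$, provided the two endpoint distributions are not mutually singular, under the following assumptions, for which we keep their labels.

The loss $h$ vanishes only at the origin and is continuously differentiable, with $h''$ continuous and positive away from the origin (A.1, A.2). On each side of the origin, either $h''$ is bounded away from zero (A.3), or $h''/|h'|\to\infty$ and $h/|h'|\to0$ at the origin (A.4). Apart from countably many $\theta$ for each $x$, the first two $\theta$-derivatives of the density $f_\theta(x)$ exist and are uniformly bounded (A.5, A.6). If A.4 is used, their quotients by $f_\theta(x)$ must be bounded too (A.7).

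That theorem needs an additional hypothesis on the densities, as Examples 6.1 and 6.2 show. With such a hypothesis it is a special case of our results, see Example 3.1. Our proof does not show that the risk function is convex. Instead we compare the loss with its chord between the endpoints.

## 3. Main results and examples

We observe $X\sim P_\theta$ on an arbitrary measurable space, where $\theta\in\Theta=[0,m]$ and $0<m<M$. Estimators take values in $\Theta$ and have risk $R(\theta,\delta)=E_\theta h(\theta-\delta)$.

**Assumption on the loss function.** *The function $h\colon(-M,M)\to[0,\infty)$ is convex, and $h(s)=0$ if and only if $s=0$.*

This assumption is in force throughout. By Jensen's inequality we need only consider nonrandomized estimators.

For $s\ge0$ put $u(s)=h(-s)$ and $v(s)=h(s)$, and let $u',v'$ be the right derivatives. The decision $a$ costs $u(a)$ at $\theta=0$ and $v(m-a)$ at $\theta=m$. Let $c\in(0,m)$ solve $u(c)=v(m-c)$, and define
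$$r(m)=u(c)=\min_{a\in\Theta}\max\{u(a),v(m-a)\},\qquad H(m)=\max\{u(m),v(m)\}.$$
Thus $r(m)$ is the minimax risk without data and $H(m)$ is the largest possible loss. Clearly
$$\min\{u(m/2),v(m/2)\}\le r(m)\le\min\{u(m),v(m)\}.\tag{3.1}$$

The function
$$g(a)=\log u'(a)-\log v'(m-a),\qquad 0<a<m,$$
is nondecreasing. Up to the sign of its argument, $e^g$ is the function $G_m$ of Bader and Bischoff. For $0<\epsilon\le1/4$ let
$$a_\epsilon=\min\{\epsilon m,\,u^{-1}(\epsilon r(m))\},\qquad b_\epsilon=m-\min\{\epsilon m,\,v^{-1}(\epsilon r(m))\},$$
so that $0<a_\epsilon<c<b_\epsilon<m$. The *curvature index* of the loss is
$$\kappa(m)=\sup\{\epsilon\in(0,1/4]\mid g(b_\epsilon)-g(a_\epsilon)\ge\epsilon\},\qquad\sup\varnothing=0.$$
By monotonicity the defining inequality holds for $\epsilon<\kappa(m)$ and fails for $\epsilon>\kappa(m)$. Moreover,
$$\kappa(m)\ge\min\{1/4,\ g(3m/4)-g(m/4)\}.\tag{3.2}$$

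For probability measures $P,Q$ with densities $f_P,f_Q$ relative to any dominating measure, put
$$d_q(P,Q)=q\,\|f_P^{1/q}-f_Q^{1/q}\|_q\quad(1\le q<\infty),$$
$$d_\infty(P,Q)=\inf\{z\ge0\mid e^{-z}Q\le P\le e^zQ\}.$$
For finite $q$ these distances go back to Jeffreys (1948). Note that $d_1$ is twice the total variation distance. We read $1/\infty$ as $0$.

**Assumption on the distributions.** *For some $q\in[1,\infty]$ and $L>0$ the family is $(q,L)$-Lipschitz, that is, $d_q(P_s,P_t)\le L|s-t|$ for all $s,t$.*

We say $q$-Lipschitz if the value of $L$ is immaterial. By Minkowski's integral inequality, the assumption holds if the densities are positive and continuously differentiable in $\theta$, with a score of $L_q(P_\theta)$-norm at most $L$. The normal location family is therefore $q$-Lipschitz for every finite $q$. The uniform location family is $1$-Lipschitz.

An *endpoint rule* is an estimator that minimizes $\max\{R(0,\delta),R(m,\delta)\}$, and $\rho$ denotes the minimum. Endpoint rules exist and are Bayes for a prior on $\{0,m\}$, see Lemma 4.1.

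**Theorem 3.1.** *Let $q\in[1,\infty]$, $L>0$ and $m\in(0,M)$.*

(a) *If*
$$Lm\le\frac{\kappa(m)}7\left(\frac{r(m)}{H(m)}\right)^{1/q},\tag{3.3}$$
*then Statement 2.2 holds for every $(q,L)$-Lipschitz family. More precisely, every endpoint rule $\delta$ satisfies*
$$R(\theta,\delta)\le\rho-\frac{\kappa(m)r(m)}{40\,m}\min\{\theta,m-\theta\},\qquad\theta\in\Theta,$$
*and every least favorable prior is concentrated on $\{0,m\}$.*

(b) *Put $C=256$ if $\kappa(m)<1/32$. Otherwise assume $q<\infty$ and put $C=512q$. If*
$$Lm>C\,\kappa(m)\left(\frac{r(m)}{H(3m/4)}\right)^{1/q},$$
*then there is a $(q,L)$-Lipschitz family of Bernoulli distributions for which no prior on $\{0,m\}$ is least favorable.*

Whenever (b) applies, the bound (3.3) is thus optimal up to the factor $7C\{H(m)/H(3m/4)\}^{1/q}$. We call the loss *doubling* if $H(2s)/H(s)$ stays bounded as $s\to0$.

**Theorem 3.2.** *Let $q=\infty$, or let $q<\infty$ and the loss be doubling. Then the following are equivalent.*

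(i) *For every $q$-Lipschitz family $\{P_\theta\mid0\le\theta<M\}$ there is an $m_0>0$ such that Statement 2.2 holds for all $m\le m_0$.*

(ii) *We have*
$$\lim_{m\to0}\frac{\kappa(m)}m\left(\frac{r(m)}{H(m)}\right)^{1/q}=\infty.\tag{3.4}$$

*The implication from* (ii) *to* (i) *does not require doubling.*

For two standard classes of losses and $q=1$ we obtain the exact bound.

**Theorem 3.3.** *Let $h(s)=|s|^p$ with $p\ge2$, or $h(s)=e^{\alpha s}-\alpha s-1$ with $\alpha\ne0$. Put $\lambda=Lm/2$. Then Statement 2.2 holds for every $(1,L)$-Lipschitz family on $[0,m]$ if and only if*
$$\lambda\Big[\Big(1-\frac\theta m\Big)v(\theta)+\frac\theta m\,u(m-\theta)\Big]\le(1-\lambda)\big[r(m)-h(\theta-c)\big]\quad\text{for all }\theta\in\Theta.\tag{3.5}$$
*If (3.5) holds, every estimator attains its maximal risk at an endpoint. If it fails, a uniform location family is a counterexample. For $h(s)=|s|^p$ with $p\geq 2$, condition (3.5) is equivalent to*
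$$Lm\le\frac{2p}{p+2^{p-1}}.$$

For squared error the condition is $Lm\le1$. In a regular model with $n$ independent observations, each of Fisher information at most $I$, it is therefore enough that $m\le(nI)^{-1/2}$. A particular family, such as the normal, may allow longer intervals than the worst case. We do not determine the exact bound for $1<p<2$, nor a necessary and sufficient condition for finite $q$ without doubling.

**Example 3.1** (The losses of Bader and Bischoff). Suppose A.2 holds, and A.3 or A.4 holds on just one side of the origin, say for $u$. In both cases $u''(s)/u'(s)\to\infty$ as $s\to0$. Since $g(3m/4)-g(m/4)\ge\int_{m/4}^{3m/4}u''/u'$, inequality (3.2) gives (3.4) for $q=\infty$. Densities that are continuous in $\theta$ and satisfy the first-order part of A.7 are $\infty$-Lipschitz, because $e^{\pm L\theta}f_\theta(x)$ is then monotone in $\theta$.

Now suppose A.2 holds and $h''\ge K>0$ on both sides. By (3.1) we may assume $r(m)\ge u(m/2)\ge Km^2/8$. Then $u'(3m/8)\le8r(m)/m$, and so
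$$g(3m/4)-g(m/4)\ge\int_{m/4}^{3m/8}\frac{u''}{u'}\ge\frac{Km^2}{64\,r(m)}.$$
The last number is at most $1/8$, so $\kappa(m)r(m)\ge Km^2/64$. As $H(m)=o(m)$, condition (3.4) holds even for $q=1$. Densities that are continuous in $\theta$ and satisfy A.5 with a bound integrable in $x$ are $1$-Lipschitz.

Hence the theorem of Bader and Bischoff is true once these continuity and integrability requirements are added. No second derivative of the densities is needed.

**Example 3.2** (Different powers on the two sides). Let $u(s)=s^{p_1}$ and $v(s)=s^{p_2}$, where $p_1,p_2\ge1$ are not both $1$. Then $g(3m/4)-g(m/4)=(p_1+p_2-2)\log3$, so $\kappa$ is bounded away from zero. By (3.1), $r(m)/H(m)$ is of order $m^{|p_1-p_2|}$. Thus (i) of Theorem 3.2 holds if and only if
$$|p_1-p_2|<q.$$
For a normal mean every such pair is covered, since $q$ may be taken arbitrarily large.

**Example 3.3** (Strict convexity). Let $h(s)=|s|+|s|^p$ with $p>1$. Then $g(b_\epsilon)-g(a_\epsilon)$ lies between $g(3m/4)-g(m/4)$ and $2\log(1+pm^{p-1})$. So $\kappa(m)$ is of order $m^{p-1}$, while $r(m)/H(m)\to1/2$. For every $q$, property (i) holds if and only if $p<2$, although all these losses are strictly convex.

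In contrast, let $h$ be the polygon through the points $(\pm2^j,4^j)$, $j\in\mathbb Z$. It is strictly convex on no interval. But $h(2s)=4h(s)$, which gives $\kappa(m)=r(m)/H(m)=1/4$. So (i) holds for every $q$.

**Example 3.4** (Near absolute error). For $h(s)=|s|^p$ we have $\epsilon m/2\le a_\epsilon\le\epsilon m$ and
$$g(b_\epsilon)-g(a_\epsilon)=2(p-1)\log\frac{m-a_\epsilon}{a_\epsilon}.$$
As $p\downarrow1$, the index $\kappa$ is therefore of order $(p-1)\log\frac1{p-1}$. By Theorem 3.1, this is the exact order of the best bound on $Lm$ that works for all $(q,L)$-Lipschitz families, uniformly in $q$.

## 4. The Bayes estimator for the prior on the endpoints

For a finite set $T\subset\Theta$ put $\rho_T=\inf_\delta\max_{\theta\in T}R(\theta,\delta)$. Thus $\rho=\rho_{\{0,m\}}$, and the constant estimator $c$ shows that $\rho\le r(m)$. The first lemma is the classical minimax theorem for a finite parameter set, see Ferguson (1967). We include the short proof.

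**Lemma 4.1.** *The infimum $\rho_T$ is attained, and some prior on $T$ has minimal Bayes risk $\rho_T$. In particular, all endpoint rules are Bayes, with Bayes risk $\rho$, for a prior with mass $\beta$ at $0$ and $1-\beta$ at $m$. If $P_0$ and $P_m$ are not mutually singular, then $\rho>0$. If $\rho>0$, then $0<\beta<1$ and $R(0,\delta)=R(m,\delta)=\rho$ for every endpoint rule.*

*Proof.* The estimators form a closed, bounded, convex subset of $L_2(\sum_{\theta\in T}P_\theta)$. The maximal risk over $T$ is convex and continuous on this set, so it attains its minimum by weak compactness.

The vectors in $\mathbb R^T$ that are coordinatewise at least some risk vector form a convex set disjoint from $(-\infty,\rho_T)^T$. A separating hyperplane gives a prior under which every estimator has Bayes risk at least $\rho_T$.

If $\rho=0$, an endpoint rule equals $0$ almost surely under $P_0$ and $m$ almost surely under $P_m$, so these measures are singular. If $\rho>0$, the constant estimators $0$ and $m$ exclude $\beta\in\{0,1\}$. The two risks of an endpoint rule are at most $\rho$ and average to $\rho$, so both equal $\rho$. □

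Call $t\in(0,m)$ *critical* if $\rho_{\{0,t,m\}}>\rho$.

**Corollary 4.1.** (a) *If an endpoint rule has risk at most $\rho$ on $\Theta$, then Statement 2.2 holds.*

(b) *If every endpoint rule has $R(t,\delta)>\rho$, then $t$ is critical. If a critical point exists, no prior on $\{0,m\}$ is least favorable.*

*Proof.* Part (a) follows from Theorem 2.1. For (b) apply Lemma 4.1 to $T=\{0,t,m\}$. If $\rho_T=\rho$, a minimizer is an endpoint rule with $R(t,\delta)\le\rho$. If $\rho_T>\rho$, some prior on $T$ has a larger minimal Bayes risk than every prior on $\{0,m\}$. □

To locate Bayes estimators, let $x,y\ge0$ and $F(a)=xu(a)+yv(m-a)$. Then
$$F(b)-F(a)=\int_a^bv'(m-s)\big(xe^{g(s)}-y\big)\,ds.\tag{4.1}$$
Consequently, for $0<a<m$,
$$\begin{aligned}y<xe^{g(a)}&\ \Longrightarrow\ F\text{ is strictly increasing on }[a,m],\\ y>xe^{g(a)}&\ \Longrightarrow\ F\text{ is strictly decreasing on }[0,a].\end{aligned}\tag{4.2}$$
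From now on $f_\theta$ denotes a density of $P_\theta$ relative to a measure that dominates the finitely many distributions under consideration.

**Lemma 4.2.** *Let $\rho>0$, let $\delta$ be an endpoint rule, and let $0<\epsilon<\kappa(m)$. Then $f_m\ge e^{\epsilon/2}f_0$ almost everywhere on $\{\delta>b_\epsilon\}$, or $f_0\ge e^{\epsilon/2}f_m$ almost everywhere on $\{\delta<a_\epsilon\}$.*

*Proof.* Put $\gamma=\log(\beta/(1-\beta))$, and use (4.2) with $x=\beta f_0$ and $y=(1-\beta)f_m$. We have $f_m\ge e^{\gamma+g(b_\epsilon)}f_0$ almost everywhere on $\{\delta>b_\epsilon\}$. Otherwise, replacing $\delta$ by $b_\epsilon$ on the exceptional set would lower the Bayes risk. Likewise $f_m\le e^{\gamma+g(a_\epsilon)}f_0$ almost everywhere on $\{\delta<a_\epsilon\}$. The two exponents differ by at least $\epsilon$, so the first is at least $\epsilon/2$ or the second is at most $-\epsilon/2$. □

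## 5. The risk function of an endpoint rule

Replacing $h(s)$, $P_\theta$ and $L$ by $h(ms)$, $P_{m\theta}$ and $Lm$ reduces Theorems 3.1 and 3.3 to the case $m=1$. In this section $m=1$, and we write $r,H,\kappa$ for $r(1),H(1),\kappa(1)$.

The gap between the loss and its chord is measured by
$$\Gamma(a)=u(a)+v(1-a)-2h(\tfrac12-a)\ge0.$$
Convexity of $t\mapsto h(t-a)$ on $[0,\frac12]$ and on $[\frac12,1]$ gives
$$h(t-a)\le(1-t)u(a)+t\,v(1-a)-\min\{t,1-t\}\,\Gamma(a).\tag{5.1}$$

**Lemma 5.1.** *Let $0<\epsilon\le1/4$. Then $\Gamma(a)\ge\frac\epsilon2v(1-a)$ for $a\ge a_\epsilon$, and $\Gamma(a)\ge\frac\epsilon2u(a)$ for $a\le b_\epsilon$.*

*Proof.* By symmetry it suffices to prove the first claim. If $a\ge\frac12$, then $2u(a-\frac12)\le u(2a-1)\le u(a)$, so $\Gamma(a)\ge v(1-a)$.

If $a<\frac12$, then $2v(\frac12-a)\le\frac{1-2a}{1-a}v(1-a)$, so
$$\Gamma(a)\ge u(a)+a\,v(1-a).$$
This settles the case $a\ge\epsilon/2$.

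Finally let $a_\epsilon\le a<\epsilon/2$. Then $u(a)\ge\epsilon r$ by the definition of $a_\epsilon$, and $u(\frac12)\ge u(a)/(2a)>r$. Hence $c<\frac12$ and $v(\frac12-a)\le v(1-c)=r$. Together with $\Gamma(a)\ge u(a)$ this gives
$$\Gamma(a)\ge\epsilon r+\max\{0,\,v(1-a)-2r\}\ge\tfrac\epsilon2v(1-a).\qquad\square$$

For the rest of the section the family is $(q,L)$-Lipschitz and (3.3) holds. Put $\mu=L(H/r)^{1/q}$ and $\nu=e^\mu-1$. Since $0<\mu\le\kappa/7\le1/28$, we have
$$\nu\le1.02\,\mu\le0.146\,\kappa.\tag{5.2}$$

**Lemma 5.2.** *If $\varphi$ is measurable, $0\le\varphi\le H$ and $E_s\varphi\le r$, then $|E_t\varphi-E_s\varphi|\le\nu r|t-s|$ for all $t\in[0,1]$.*

*Proof.* Put $z=\mu|t-s|$. By convexity $e^z-1\le\nu|t-s|$, which proves the claim for $q=\infty$.

For finite $q$ we have $(E_t\varphi)^{1/q}=\|\varphi^{1/q}f_t^{1/q}\|_q$. By the triangle inequality, $(E_s\varphi/r)^{1/q}$ and $(E_t\varphi/r)^{1/q}$ differ by at most $z/q$. The smaller of them is at most $1$. So their $q$th powers differ by at most $(1+z/q)^q-1\le e^z-1$. □

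**Lemma 5.3.** *Every endpoint rule satisfies $E_t\Gamma(\delta)\ge(\kappa/2-5\nu/4)\,r$ for all $t\in[0,1]$.*

*Proof.* By Jensen's inequality and Lemma 5.2,
$$u(E_0\delta)\le\rho,\qquad v(1-E_0\delta)\le E_0v(1-\delta)\le\rho+\nu r.$$
The definition of $r$ now gives $\rho\ge(1-\nu)r>0$. By Lemma 4.1, $E_0u(\delta)=E_1v(1-\delta)=\rho$.

Fix $0<\epsilon<\kappa$ and suppose the first alternative of Lemma 4.2 holds. Let $\varphi=u(\delta)1\{\delta>b_\epsilon\}$. Then
$$\tfrac\epsilon2E_0\varphi\le E_1\varphi-E_0\varphi\le\nu r.$$
Applying Lemma 5.2 to $u(\delta)-\varphi$, we obtain
$$E_t\big[u(\delta)1\{\delta\le b_\epsilon\}\big]\ge\rho-\frac{2\nu r}\epsilon-\nu r\ge\Big(1-2\nu-\frac{2\nu}\epsilon\Big)r.$$
Lemma 5.1 yields
$$E_t\Gamma(\delta)\ge(\epsilon/2-\epsilon\nu-\nu)r\ge(\epsilon/2-5\nu/4)r.$$
Under the second alternative, take $\varphi=v(1-\delta)1\{\delta<a_\epsilon\}$ and exchange the endpoints. This gives the same bound. Now let $\epsilon\uparrow\kappa$. □

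*Proof of Theorem 3.1(a).* By Lemma 5.2, $E_tu(\delta)\le\rho+\nu rt$ and $E_tv(1-\delta)\le\rho+\nu r(1-t)$. Take expectations in (5.1) and use Lemma 5.3:
$$\begin{aligned}R(t,\delta)&\le\rho+2\nu r\,t(1-t)-\Big(\frac\kappa2-\frac{5\nu}4\Big)r\min\{t,1-t\}\\&\le\rho-\Big(\frac\kappa2-\frac{13\nu}4\Big)r\min\{t,1-t\}.\end{aligned}$$
By (5.2) the last bracket is at least $\kappa/40$. Statement 2.2 follows from Corollary 4.1(a). Under a prior with mass in $(0,1)$ the Bayes risk of $\delta$ is less than $\rho$, so such a prior is not least favorable. □

## 6. Families with a critical point

We begin with two examples that satisfy the printed assumptions of Bader and Bischoff (2003, Theorem 3.1) but not its conclusion.

**Example 6.1.** Let $P_\theta$ be uniform on $[\theta,\theta+1]$, and let $u(s)=s^2$ and $v(s)=s^4$. Assumptions A.1–A.7 hold, with A.3 on the left and A.4 on the right. For $m<1/8$, every endpoint rule equals $m$ almost everywhere on $(1,1+m]$, by Lemma 4.1. Hence
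$$R(m/2,\delta)\ge\frac m2\Big(\frac m2\Big)^2>m^4\ge r(m)\ge\rho,$$
and $m/2$ is critical. The proof of their Lemma 5.2 infers convexity from the sign of a second derivative outside a countable set, which is not valid when the densities jump in $\theta$.

**Example 6.2.** Take squared error, which satisfies A.1–A.3, and put $\chi(y)=ye^{-y}$. Let
$$f_\theta(x)=x^{-2}\chi(\theta x)1\{x>1\}+x^{-2}\big(1-\chi(\theta|x|)\big)1\{x<-1\}.$$
These densities are smooth in $\theta\geq 0$ and satisfy A.5 and A.6. Passing from $P_0$ to $P_\theta$ moves the mass $\omega(\theta)=\theta\int_1^\infty x^{-1}e^{-\theta x}dx$ from the left half-line to the right one, and $\omega(\theta)/\theta\to\infty$ as $\theta\to0$.

The endpoint rule is a posterior mean. It equals $m$ on the right and is at most $(1-\beta)m$ on the left. Therefore
$$R(\theta,\delta)\ge E_\theta\delta^2-2m\theta\ge\rho+\beta m^2\omega(\theta)-2m\theta.$$
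For every $m$, all small $\theta>0$ are critical. So a uniform bound on the derivatives cannot replace the Lipschitz condition.

For the general construction we use Bernoulli distributions $B_\tau$ with success probability $\tau$. Put $\psi(\tau)=q\tau^{1/q}$, or $\psi(\tau)=\log\tau$ if $q=\infty$.

**Lemma 6.1.** *Let $0\le\tau_0\le\tau_1\le\tau_*\le3/4$, with $\tau_0>0$ if $q=\infty$. If $L\ge16(\psi(\tau_*)-\psi(\tau_0))$, there is a $(q,L)$-Lipschitz Bernoulli family on $[0,1]$ with $P_0=B_{\tau_0}$, $P_{1/4}=B_{\tau_*}$ and $P_1=B_{\tau_1}$.*

*Proof.* We have $\psi'(\tau)=\tau^{1/q-1}$, so $\psi'(1-\tau)\le3\psi'(\tau)$ for $0<\tau\le3/4$. Hence, for $\sigma,\tau\le3/4$,
$$d_q(B_\sigma,B_\tau)\le|\psi(\sigma)-\psi(\tau)|+|\psi(1-\sigma)-\psi(1-\tau)|\le4|\psi(\sigma)-\psi(\tau)|.$$
Now interpolate $\psi$ of the success probability linearly on $[0,\frac14]$ and on $[\frac14,1]$. □

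*Proof of Theorem 3.1(b).* Let $m=1$ and $\eta=r/H(3/4)$. We construct a family for which $1/4$ or $3/4$ is critical.

*Case 1: $\kappa\ge1/32$ and $q<\infty$.* Then $L>16q\eta^{1/q}$. Also $\eta\le2/3$, because $r\le H(1/2)\le\frac23H(3/4)$. After a reflection of the interval we may assume $H(3/4)=u(3/4)$.

Apply Lemma 6.1 with $\tau_0=0$ and with $\tau_1=\tau_*$ slightly larger than $\eta$. By Lemma 4.1, every endpoint rule has $\delta(1)=1$. Thus $R(\frac14,\delta)\ge\tau_*u(\frac34)>r\ge\rho$.

*Case 2: $\kappa<1/32$.* Choose $\epsilon\in(\kappa,1/32]$ with $256\epsilon\eta^{1/q}\le L$.

*Step 1: two decisions between which the loss is almost linear.* Since $g(b_\epsilon)-g(a_\epsilon)<\epsilon$, we can choose $z_0<g(a_\epsilon)$ and $z_1>g(b_\epsilon)$ with $z_1-z_0\le\epsilon$. We avoid the countably many values that $g$ takes on a nondegenerate interval. By (4.1) and (4.2), the function $u(s)+e^{z_i}v(1-s)$ then has a unique minimizer $s_i\in[0,1]$, and
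$$s_0\le a_\epsilon,\qquad s_1\ge b_\epsilon,\qquad z_0\le g\le z_1\ \text{ on }(s_0,s_1).$$
Both summands of $g$ are nondecreasing. So $u'(s)$ and $v'(1-s)$ each vary by a factor of at most $e^\epsilon$ on $(s_0,s_1)$, an interval of length at least $1-2\epsilon$.

Put $U=u(s_1)$ and $V=v(1-s_0)$. As $e^\epsilon/(1-2\epsilon)\le1+4\epsilon$, the two derivatives are at most $(1+4\epsilon)U$ and $(1+4\epsilon)V$ on that interval. Hence, for $0\le x\le3/4$,
$$u(s_1-x)\ge\big(1-(1+4\epsilon)x\big)U,\qquad v(1-s_0-x)\ge\big(1-(1+4\epsilon)x\big)V.\tag{6.1}$$

*Step 2: the endpoint distributions.* Let $\delta(0)=s_0$, $\delta(1)=s_1$ and $k=e^{z_1-z_0}$. For $\tau_0\in[0,1]$ put
$$\tau_1=\frac{k\tau_0}{1-\tau_0+k\tau_0},\qquad P_0=B_{\tau_0},\qquad P_1=B_{\tau_1}.$$
Because $s_0<c<s_1$, the difference $R(0,\delta)-R(1,\delta)$ is negative at $\tau_0=0$ and positive at $\tau_0=1$. Fix a zero $\tau_0\in(0,1)$. The odds ratio is $k$, so there is a $\beta\in(0,1)$ with
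$$\frac{(1-\beta)(1-\tau_1)}{\beta(1-\tau_0)}=e^{z_0},\qquad\frac{(1-\beta)\tau_1}{\beta\tau_0}=e^{z_1}.$$
For this prior $\delta$ is the unique Bayes estimator. Since its two risks agree, it is the unique endpoint rule.

We have $P_0\le kP_1$, so Jensen's inequality gives $u(E_0\delta)\le\rho$ and $v(1-E_0\delta)\le k\rho$. Thus $r\le k\rho\le2\rho$, and both $u(s_0)$ and $v(1-s_1)$ are at most $\epsilon r\le2\epsilon\rho$. From $R(0,\delta)=R(1,\delta)=\rho$ we conclude that
$$\tau_0U\ \text{ and }\ (1-\tau_1)V\ \text{ lie in }\ [(1-2\epsilon)\rho,\ \rho].\tag{6.2}$$

Reflecting the interval and exchanging the two outcomes replaces $(\tau_0,\tau_1,U,V)$ by $(1-\tau_1,1-\tau_0,V,U)$. This preserves (6.1), (6.2) and the odds ratio. We may therefore assume $\tau_0+\tau_1\le1$. Then $\tau_0\le1/2$, and (6.2) gives $\tau_0\le r/\max\{U,V\}\le\eta$.

*Step 3: the interior distribution.* Put $\tau_*=(1+16\epsilon)\tau_0$. Then $\tau_0\le\tau_1\le k\tau_0\le\tau_*\le3/4$. By concavity,
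$$\psi(\tau_*)-\psi(\tau_0)\le16\epsilon\tau_0^{1/q}\le L/16,$$
so Lemma 6.1 applies. Also $1-\tau_*\ge(1-16\epsilon)(1-\tau_1)$, because $\tau_0\le1/2$. By (6.1) and (6.2),
$$\begin{aligned}R(\tfrac14,\delta)&=\tau_*u(s_1-\tfrac14)+(1-\tau_*)v(\tfrac14-s_0)\\&\ge(1-2\epsilon)\rho\big[(1+16\epsilon)(\tfrac34-\epsilon)+(1-16\epsilon)(\tfrac14-3\epsilon)\big]\\&\ge(1-2\epsilon)(1+4\epsilon)\rho>\rho.\end{aligned}$$
In both cases Corollary 4.1(b) completes the proof. □

*Proof of Theorem 3.2.* If (3.4) holds, then for any $L$ condition (3.3) holds for all small $m$. This gives (i).

Suppose (3.4) fails, so that the expression in it is bounded along a sequence $m_j\to0$. If $q=\infty$, then $\kappa(m_j)\to0$. If $q<\infty$, then $H(m_j)/H(3m_j/4)$ is bounded, by doubling. In either case Theorem 3.1(b) applies to all large $j$ with one constant $L$. Its proof gives $(q,L)$-Lipschitz Bernoulli families $\{Q^j_\theta\mid0\le\theta\le m_j\}$ with critical points $t_j\in\{m_j/4,3m_j/4\}$. Passing to a subsequence, we assume $m_{j+1}\le m_j/16$.

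We combine these families into one. Let $\ell_j$ be the continuous function that vanishes outside $(m_j/8,2m_j)$, is the identity on $[m_j/4,m_j]$, and is linear on the two remaining intervals. On $\{0,1\}^{\mathbb N}$ define
$$P_\theta=\bigotimes_jQ^j_{\ell_j(\theta)}.$$
The intervals $(m_j/8,2m_j)$ are disjoint, so $P_s$ and $P_t$ differ in at most two factors. Common factors do not change $d_q$, and the slopes of $\ell_j$ are at most $2$ in absolute value. The triangle inequality therefore gives
$$d_q(P_s,P_t)\le L\sum_j|\ell_j(s)-\ell_j(t)|\le2L|s-t|.$$

For $\theta\in\{0,t_j,m_j\}$ the $j$th factor is $Q^j_\theta$, and the other factors do not depend on $\theta$. Averaging an estimator over those other coordinates does not increase its risk at these three points. Hence $\rho_{\{0,m_j\}}$ and $\rho_{\{0,t_j,m_j\}}$ are the same as in the family $Q^j$. So $t_j$ is critical on $[0,m_j]$ for every $j$, and (i) fails. □

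## 7. The exact bound for $L_p$-loss and Linex loss

Again let $m=1$. Fix $t\in(0,1)$ and put $D=r-h(t-c)$. By convexity $D\ge0$.

**Lemma 7.1.** *For the losses of Theorem 3.3 there is a $w\in[0,1]$ such that*
$$(1-w)u(a)+w\,v(1-a)-h(t-a)\ge D\qquad(0\le a\le1),\tag{7.1}$$
$$v(t-a)\le w\,v(1-a)\quad(0\le a\le t),\qquad u(a-t)\le(1-w)u(a)\quad(t\le a\le 1).\tag{7.2}$$

*Proof.* For any $w$, equality holds in (7.1) at $a=c$.

For Linex loss take $w=(e^{\alpha t}-1)/(e^\alpha-1)$. The left side of (7.1) then does not depend on $a$, so it equals $D$. On $[0,t]$ the function $w\,v(1-a)-v(t-a)=D-(1-w)u(a)$ is decreasing, and it is nonnegative at $a=t$. This proves the first part of (7.2). The second is symmetric.

For $L_p$-loss we have $c=1/2$. Put $x=2a-1$, $y=1-2t$ and $J(y)=|y|^{p-1}\operatorname{sgn}y$, and take $w=(1-J(y))/2$. The derivative in $x$ of the left side of (7.1) is $p2^{-p}\Delta(x,y)$, where
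$$\Delta(x,y)=\frac{1+J(y)}2(1+x)^{p-1}-\frac{1-J(y)}2(1-x)^{p-1}-J(x+y).$$
Since $\Delta(-x,-y)=-\Delta(x,y)$, inequality (7.1) follows once we show $\Delta\ge0$ for $0<x\le1$ and $|y|\le1$.

For $p=2$ we have $\Delta=0$. Let $p>2$. Then $\Delta(x,\pm1)=0$ and
$$\frac{\partial\Delta}{\partial y}=(p-1)\big(\sigma|y|^{p-2}-|x+y|^{p-2}\big),\qquad\sigma=\frac{(1+x)^{p-1}+(1-x)^{p-1}}2.$$
Here $\sigma\ge1$ by convexity. Also $\sigma\le(1+x)^{p-2}$, because $(1-x)^{p-1}\le(1-x)(1+x)^{p-2}$. Thus the derivative is nonnegative on $[-1,-x]$ and decreasing on $[-x,0]$. On $[0,1]$ it is nonpositive, since $x+y\ge(1+x)y$ there. So $\Delta(x,\cdot)$ first increases and then decreases, and it is nonnegative.

Taking $a=0$ and $a=1$ in (7.1) gives $w\ge t^p$ and $1-w\ge(1-t)^p$. Now (7.2) follows from $t-a\le t(1-a)$ and $a-t\le(1-t)a$. □

*Proof of Theorem 3.3.* *Sufficiency.* Let $\delta$ be any estimator and put $f_*=\min\{f_0,f_t,f_1\}$. By (7.1),
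$$f_*\,h(t-\delta)\le f_*\big[(1-w)u(\delta)+w\,v(1-\delta)-D\big].$$
Where $\delta\ge t$, we use $f_t-f_*\le(f_0-f_*)+(f_t-f_0)_+$ and (7.2) to get
$$(f_t-f_*)h(t-\delta)\le(f_0-f_*)(1-w)u(\delta)+(f_t-f_0)_+\,u(1-t).$$
Where $\delta<t$, we get in the same way
$$(f_t-f_*)h(t-\delta)\le(f_1-f_*)\,w\,v(1-\delta)+(f_t-f_1)_+\,v(t).$$

The Lipschitz condition gives $\int(f_t-f_0)_+\le\lambda t$ and $\int(f_t-f_1)_+\le\lambda(1-t)$. Since $f_*\ge f_t-(f_t-f_0)_+-(f_t-f_1)_+$, it also gives $\int f_*\ge1-\lambda$. Adding and integrating, we obtain
$$R(t,\delta)\le(1-w)R(0,\delta)+wR(1,\delta)-(1-\lambda)D+\lambda\big[(1-t)v(t)+t\,u(1-t)\big].$$
Under (3.5) this is at most $\max\{R(0,\delta),R(1,\delta)\}$. Corollary 4.1(a) gives Statement 2.2.

*Necessity.* Suppose (3.5) fails. It fails at $\theta=1/2$ for all $\lambda$ close to $1$. So, after decreasing $L$ if necessary, we may assume $\lambda<1$.

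Let $P_\theta$ be uniform on $[\theta,\theta+1/\lambda]$. This family is $(1,L)$-Lipschitz. By Lemma 4.1, an endpoint rule equals $0$ on $[0,1)$ and $1$ on $(1/\lambda,1+1/\lambda]$, almost everywhere. On $[1,1/\lambda]$ it is almost everywhere constant, by strict convexity, and equality of the endpoint risks forces this constant to be $c$. Hence $\rho=(1-\lambda)r$ and
$$R(t,\delta)=(1-\lambda)h(t-c)+\lambda\big[(1-t)v(t)+t\,u(1-t)\big].$$
Every $t$ that violates (3.5) is therefore critical.

*The constant for $L_p$-loss.* Divide (3.5) by $\theta$ and let $\theta\downarrow0$. This gives $\lambda\le(1-\lambda)p2^{1-p}$, which is the stated bound on $Lm=2\lambda$.

Conversely, assume this inequality. By symmetry it suffices to check (3.5) at $\theta=t\le1/2$. Since $t^{p-2}\le(1-t)^{p-2}$,
$$(1-t)t^p+t(1-t)^p\le t(1-t)^{p-1}.$$
Since $s^{p-1}$ is convex,
$$r-h(t-\tfrac12)=p2^{-p}\int_{1-2t}^1s^{p-1}\,ds\ge p2^{1-p}\,t(1-t)^{p-1}.$$
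These two inequalities give (3.5). □
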